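\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Lap}{\mathbf{Lap}}
\newcommand{\Bin}{\mathbf{Bin}}
\newcommand{\Poi}{\mathbf{Poi}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\accept}{\mathsf{accept}}
\newcommand{\reject}{\mathsf{reject}}
\newcommand{\sid}{s_{\mathrm{id}}}
\newcommand{\scl}{s_{\mathrm{cl}}}

\title{Simpler Private Distribution Testing with Unverified Advice,\\
by Counting Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Burudgunte, Canonne, and Rubinfeld (COLT 2025) determined, up to
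logarithmic factors, how many samples a differentially private closeness tester
needs when it holds an untrusted prediction of one of the two distributions.
We give a short, elementary proof of their theorem, which also removes the
logarithmic factors.

Our tester adds Laplace noise to the sizes of three multiset intersections and
makes two comparisons. One analysis covers all parameters. We also prove the
matching lower bound directly, and deduce the companion result for identity and
uniformity testing. No earlier result on distribution testing is used.
\end{abstract}

\section{Introduction}

An analyst who must compare two sensitive datasets under differential
privacy~\cite{DMNS06} often has a public estimate of the distribution behind one
of them. A good estimate should reduce the amount of sensitive data required,
and a bad one should not lead to a false conclusion. In the \emph{augmented
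testing} model~\cite{AIRS24}, the estimate $\hat p$ comes with a claimed accuracy
$\alpha$, and the tester may decline to answer only if this claim is false.

Aliakbarpour, Burudgunte, Canonne, and Rubinfeld~\cite{ABCR25} brought privacy
into this model. Their main result is a nearly optimal closeness tester. It
splits the heavy elements of the domain, first according to $\hat p$ and then
according to the samples. The second split depends on private data, and
protecting it takes most of their proof: a derandomized norm estimator, a
randomized repair of atypical datasets, a coupling for that repair, and the
permutation framework of~\cite{ADKR19}. The analysis has five parameter regimes,
two of which call the tester of~\cite{Zha21}. This suggests a question.
\begin{framed}
\centering\itshape
Can a private tester make optimal use of advice\\
without adapting its domain to the data?
\end{framed}
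\noindent We show that it can, and that none of these components is then needed.

\subsection{Related work}

The closest work is~\cite{ABCR25}, whose theorems we reprove. We know of no other
proof of their closeness bound. Splitting domain elements, or \emph{flattening},
is due to Diakonikolas and Kane~\cite{DK16}, and flattening by a prediction is
due to~\cite{AIRS24}.

Our statistic is a variant of the four-sample statistic of Diakonikolas,
Gouleakis, Kane, Peebles, and Price~\cite{DGKPP21}. Their independence tester
already uses two observations that we need: the fluctuations are governed by
the number of colliding samples, and a surplus of collisions in one distribution
also raises the statistic. Zhang~\cite{Zha21} used the low sensitivity of that
statistic for optimal private closeness testing without advice. Kim~\cite{Kim26}
showed that its private sample complexity improves when both distributions are
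promised to be flat. The expectation gap was proved in~\cite{DGKPP21} through
Poissonization, and by Canonne and Sun~\cite{CS22} through characteristic
functions, each time with a case analysis. Lemma~\ref{lem:gap} is a shorter proof
of the same estimate.

We also borrow two classical ideas. Histogram intersection is an inner product
of unary encodings~\cite{BOV03}; in expectation, this is the identity between the
energy and Cram\'er distances~\cite{SR13}. Our variance bound is the usual one
for self-bounding functions~\cite[Chapter~3]{BLM13}.

The closeness lower bound in~\cite{ABCR25} is deduced from those of~\cite{AIRS24}
and~\cite{ASZ18}. We prove it directly to keep the paper self-contained, but the
hard instances are known. They are Paninski's perturbations~\cite{Pan08}, masked
by random heavy elements as in~\cite{DK16,AIRS24}. The use of couplings against
private testers is from~\cite{ASZ18}; see~\cite{Kim26} for an approach through
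a transport inequality.

\subsection{Our results}

For domain size $n$, distance $\eps$, privacy parameter $\xi$, and claimed
accuracy $\alpha$, let
\[
\sid=\frac{\sqrt n}{\eps^2}+\frac{\sqrt n}{\eps\sqrt\xi}
 +\frac{n^{1/3}}{\eps^{4/3}\xi^{2/3}}+\frac1{\eps\xi},
\qquad
\scl=\frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\sid .
\]

\begin{theorem}[Informal version of Theorems~\ref{thm:ub} and~\ref{thm:lb}]
Private augmented closeness testing has sample complexity $\Theta(\scl)$.
\end{theorem}

The upper bound in~\cite{ABCR25} is $\tilde O(\scl)$ with error probability
$0.32$. Ours is $O(\scl)$ with error probability $0.1$, for all parameters.
Optimality is understood for $n\ge2$ and $\eps$ bounded away from $1$; at $n=1$
or $\eps=1$, always accepting is correct.

\begin{theorem}[Informal version of Theorems~\ref{thm:idub} and~\ref{thm:idlb}]
Let $\eta$ be the distance from the advice to the reference distribution. In the
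worst case, private augmented identity testing has sample complexity
$\Theta(\sid)$ if $\eta\le\alpha$, and otherwise
\[
\Theta\left(\min\left(\sid,\ \frac1{(\eta-\alpha)^2}
+\frac1{(\eta-\alpha)\xi}\right)\right).
\]
\end{theorem}
\noindent As in~\cite{ABCR25}, optimality here refers to $\eps,\alpha<1/2$.

\subsection{Overview of our technical contributions}

\paragraph{Upper bounds.}
The \emph{overlap} of two lists of samples is the size of their multiset
intersection. It has sensitivity $1$ on every dataset, and its variance is at
most twice its mean. There are also vectors $u$ and $v$, determined by $p$ and
$q$, such that the expected overlaps of $p$ with $p$, of $q$ with $q$, and of $p$
with $q$ are $\|u\|^2$, $\|v\|^2$, and $\langle u,v\rangle$. Three noisy overlaps
therefore estimate $\|u-v\|^2$ with error $O(\|u\|+\|u-v\|+1/\xi)$.

The quantity $\|u-v\|^2$ is zero if $p=q$ and large if $p$ and $q$ are far, so the
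test works whenever $\|u\|$ is small. Flattening by good advice makes $\|u\|$
small. Checking this needs no further estimator, because the first of the three
overlaps already estimates $\|u\|^2$.

\paragraph{Lower bounds.}
We pair up the domain and test a distribution against its mirror image. Biasing
the pairs one at a time gives the privacy terms, and a $\chi^2$ computation
gives the other two.

\section{Preliminaries and Problem Setup}

We write $\tv(p,q)=\frac12\sum_i|p_i-q_i|$ and
$\chi^2(p\|q)=\sum_i(p_i-q_i)^2/q_i$, and $\|\cdot\|$ is the Euclidean norm. The
Laplace distribution $\Lap(b)$ has mean $0$ and variance $2b^2$. Throughout,
$\eps\in(0,1]$, $\alpha\in[0,1]$, and $\xi>0$.

\paragraph{Problem setup:}
A closeness tester receives samples from distributions $p,q$ over $[n]$ and the
description of a distribution $\hat p$. An identity tester is given the
description of $q$ instead of samples from it.

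\begin{definition}[Private augmented tester~\cite{ABCR25}]
Call the answer $\reject$ \emph{wrong} if $p=q$, the answer $\accept$ wrong if
$\tv(p,q)>\eps$, and the answer $\bot$ wrong if $\tv(p,\hat p)\le\alpha$. A
\emph{$(\xi,\eps,\alpha,\delta)$-private augmented tester} is a
$\xi$-differentially private algorithm with these three outputs that gives each
wrong answer with probability at most $\delta$.
\end{definition}

\paragraph{Differential privacy:}
An algorithm is $\xi$-differentially private if replacing any one sample changes
the probability of any set of outputs by a factor of at most $e^\xi$. This is
preserved by post-processing and by mixing over data-independent randomness. If
replacing a sample moves a vector statistic by at most $b$ in $\ell_1$ norm, then
adding independent $\Lap(b/\xi)$ noise to its coordinates is
$\xi$-differentially private (the Laplace mechanism~\cite{DMNS06}).

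\paragraph{Three standard inequalities:}
Let $f$ be a bounded function of independent variables $x_1,\dots,x_N$, and let
$f_\ell$ be any bounded function of the variables other than $x_\ell$. The
Efron--Stein inequality~\cite[Theorem~3.1]{BLM13} gives
\begin{equation}\label{eq:es}
\Var[f]\le\sum_{\ell}\E[(f-f_\ell)^2].
\end{equation}
The other two are used only for lower bounds. By Cauchy--Schwarz and
independence,
\begin{equation}\label{eq:chi}
4\,\tv(P^{\otimes k},Q^{\otimes k})^2\le(1+\chi^2(P\|Q))^k-1 .
\end{equation}
Finally, let $f(x)$ be the probability that a $\xi$-private algorithm gives a
fixed answer on the dataset $x$. Replacing a sample changes $f$ by at most
$1-e^{-\xi}\le\xi$. Coupling the samples optimally, one by one, gives
\begin{equation}\label{eq:couple}
\bigl|\E_{P^{\otimes k}}[f]-\E_{Q^{\otimes k}}[f]\bigr|\le\xi k\,\tv(P,Q).
\end{equation}

\paragraph{Organization of the paper:}
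Section~\ref{sec:ub} contains the closeness tester and its entire analysis.
Section~\ref{sec:lb} proves that it is optimal. Section~\ref{sec:id} derives the
results on identity testing.

\section{Upper Bound for Private Augmented Closeness Testing}\label{sec:ub}

\subsection{One-Step Flattening}

Split each $i\in[n]$ into $b_i=\lfloor n\hat p_i\rfloor+1$ elements, which share
its mass equally under each of $p$, $q$, and $\hat p$. This preserves total
variation distances. To flatten a sample $i$, replace it by
$(i,\lceil b_i\omega\rceil)$ for a fresh uniform $\omega\in(0,1]$. For the rest of
this section, $p,q,\hat p$ denote the flattened distributions. Thus
\[
\text{the domain has at most $2n$ elements, and $\hat p_i\le 1/n$ for every $i$.}
\]

\subsection{The Overlap Statistic}

For a list $X$ of $s$ samples, let $X_i$ count the occurrences of $i$. The
\emph{overlap} of two lists is
\[
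I(X,Y)=\sum_i\min(X_i,Y_i).
\]
Equivalently, it is the size of a largest matching between entries of $X$ and
equal entries of $Y$. Define vectors $u,v$, indexed by elements $i$ and integers
$0\le k<s$, by
\[
u_{i,k}=\Pr[\Bin(s,p_i)>k],\qquad v_{i,k}=\Pr[\Bin(s,q_i)>k].
\]

\begin{lemma}\label{lem:overlap}
Replacing one sample changes $I$ by at most $1$. For any $p,q$, possibly equal,
and independent $X\sim p^{\otimes s}$ and $Y\sim q^{\otimes s}$,
\[
\E[I(X,Y)]=\langle u,v\rangle,\qquad \Var[I(X,Y)]\le2\langle u,v\rangle .
\]
\end{lemma}
\begin{proof}
The mean follows from
$\min(X_i,Y_i)=\sum_{k}\mathbf 1[X_i>k]\,\mathbf 1[Y_i>k]$. Let $I_\ell$ be the
overlap after deleting the $\ell$th of the $2s$ samples. Whatever the value of
that sample, $I-I_\ell\in\{0,1\}$, which proves the first claim. Fix a largest
matching. Then $I_\ell=I$ unless sample $\ell$ is one of the $2I$ matched samples.
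Hence $\sum_\ell(I-I_\ell)^2\le2I$, and~\eqref{eq:es} bounds the variance.
\end{proof}

Next we show that good advice makes $u$ short.

\begin{lemma}\label{lem:advice}
If $\tv(p,\hat p)\le\alpha$, then $\|u\|^2\le V:=\min(s,\ 2s\alpha+2s^2/n)$.
\end{lemma}
\begin{proof}
We have $\sum_ku_{i,k}=sp_i$ and $0\le u_{i,k}\le1$, so
$\|u\|^2\le\sum_isp_i\min(1,sp_i)\le s$. The elements with $p_i\le2/n$ contribute
at most $2s^2/n$ to this sum. Every other element has $p_i\le2(p_i-\hat p_i)$, so
these contribute at most $2s\alpha$ in total.
\end{proof}

Whatever the advice, distant distributions give distant vectors.

\begin{lemma}\label{lem:gap}
If $\tv(p,q)>\eps$, then
\begin{equation}\label{eq:tau}
\|u-v\|^2\ge\tau:=\frac16\min\left(\frac{s^2\eps^2}{n},\
\frac{s^{3/2}\eps^2}{\sqrt n},\ s\eps\right).
\end{equation}
\end{lemma}
\begin{proof}
Let $d_i=s|p_i-q_i|$. Draw $T_i$ uniformly between $p_i$ and $q_i$, and then draw
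$W_i\sim\Bin(s-1,T_i)$. Integrating the identity
$\frac{d}{dx}\Pr[\Bin(s,x)>k]=s\Pr[\Bin(s-1,x)=k]$ gives
\[
|u_{i,k}-v_{i,k}|=d_i\Pr[W_i=k].
\]
By the law of total variance, $\sigma_i^2:=\Var[W_i]\le s(p_i+q_i)/2+d_i^2/12$. By
Chebyshev's inequality, $W_i$ puts mass at least $3/4$ on a set of at most
$1+4\sigma_i$ integers. Cauchy--Schwarz therefore gives
\[
\sum_k\Pr[W_i=k]^2\ge\frac{(3/4)^2}{1+4\sigma_i}\ge\frac1{2+8\sigma_i}.
\]
Let $d=\sum_id_i>2s\eps$. There are at most $2n$ elements, so
$\sum_i\sigma_i\le\sqrt{2ns}+d/2$. By Cauchy--Schwarz again,
\[
\|u-v\|^2\ge\sum_i\frac{d_i^2}{2+8\sigma_i}
\ge\frac{d^2}{4n+8\sqrt{2ns}+4d}
\ge\frac{s^2\eps^2}{n+2\sqrt{2ns}+2s\eps},
\]
where the last step uses monotonicity in $d$. The final denominator is at most
$6\max(n,\sqrt{ns},s\eps)$.
\end{proof}

\subsection{The Algorithm}

Let $K$ be a sufficiently large absolute constant.

\begin{framed}
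\noindent\textbf{Algorithm 1:} \textsc{Overlap-Tester}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $s=\lceil K\scl\rceil$, define $\tau$ by~\eqref{eq:tau}, and set
$\rho=\tau/1000$.
\item Draw independent lists of $s$ flattened samples each: $X,X'$ from $p$ and
$Y,Y'$ from $q$.
\item Add independent $\Lap(2/\xi)$ noise to $I(X,X')$, $I(Y,Y')$, and $I(X,Y)$.
Call the results $A$, $B$, and $C$.
\item If $A>\rho^2$, return $\bot$.
\item If $Z:=A+B-2C>\tau/2$, return $\reject$. Otherwise return $\accept$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:ub}
Algorithm 1 is a $(\xi,\eps,\alpha,0.1)$-private augmented closeness tester that
takes $O(\scl)$ samples. The total probability of all wrong answers is at most
$0.1$.
\end{theorem}

\begin{proof}
\textbf{Privacy:} Fix the numbers $\omega$ used for flattening. Replacing an
input sample then changes at most one flattened sample. Each list appears in at
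most two overlaps, so by Lemma~\ref{lem:overlap} the vector of overlaps moves by
at most $2$ in $\ell_1$ norm. Step 3 is thus the Laplace mechanism, and the rest
is post-processing.

\medskip\noindent\textbf{Sample Complexity:} The algorithm takes $2s=O(\scl)$
samples from each distribution. We use the value of $s$ only through the bound
\begin{equation}\label{eq:rho}
\rho\ge100\max\bigl(1,\ 1/\xi,\ \sqrt V\bigr).
\end{equation}
To check it, call the three entries of the minimum in~\eqref{eq:tau}
$\tau_1,\tau_2,\tau_3$. The three terms of $\scl$ containing $\xi$ give, in order,
$\tau_1,\tau_2,\tau_3\ge K/\xi$. The other two terms give
\[
\tau_1^2\ge K\max(s\alpha,s^2/n)\ge KV/4,\qquad \tau_2^2,\tau_3^2\ge Ks\ge KV.
\]
Also $V\ge1$, since $s\ge\sqrt n$. So~\eqref{eq:rho} holds when $K$ is large enough.

\medskip\noindent\textbf{Correctness:} By Lemma~\ref{lem:overlap}, the means of
$A,B,C$ are $\|u\|^2,\|v\|^2,\langle u,v\rangle$. If one of them has mean $\mu$,
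its variance is at most $2\mu+8/\xi^2$. By Chebyshev's inequality, it is within
$16(\sqrt\mu+1/\xi)$ of $\mu$ except with probability $1/32$. Assume that this
holds for all three, which has probability greater than $0.9$. We show that the
answer is then not wrong.

If $\tv(p,\hat p)\le\alpha$, then $\|u\|\le\rho/2$ by Lemma~\ref{lem:advice}
and~\eqref{eq:rho}. Hence $A\le\rho^2/4+24\rho\le\rho^2$, and the answer is not
$\bot$.

Now let the advice be arbitrary, and suppose that Step 5 is reached. Then
$\|u\|\le2\rho$, because otherwise $A\ge\|u\|^2-24\|u\|\ge\|u\|^2/2>\rho^2$. Let
$\Delta=\|u-v\|$. All three means are at most $(\|u\|+\Delta)^2$, so
\[
|Z-\Delta^2|\le64\,(\|u\|+\Delta+1/\xi)\le64\Delta+192\rho\le64\Delta+\tau/5 .
\]
If $p=q$, then $\Delta=0$, so $Z\le\tau/5$ and the algorithm accepts. If
$\tv(p,q)>\eps$, then $\Delta^2\ge\tau\ge10^5$ by Lemma~\ref{lem:gap}
and~\eqref{eq:rho}. Thus $64\Delta\le\Delta^2/4$, so
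$Z\ge3\tau/4-\tau/5>\tau/2$ and the algorithm rejects.
\end{proof}

\section{Lower Bound for Private Augmented Closeness Testing}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $n\ge2$ and $\eps<1$. Every $(\xi,\eps,\alpha,0.2)$-private augmented
closeness tester needs
\[
\Omega\left((1-\eps)^{1/3}\,\frac{n^{2/3}\alpha^{1/3}}{\eps^{4/3}}+\sid\right)
\]
samples. This is $\Omega(\scl)$ whenever $\eps$ is bounded away from $1$.
\end{theorem}

\subsection{Construction of Hard Distributions}

Let $m=\lfloor n/2\rfloor$. Identify $2m$ of the elements with $[m]\times\{\pm1\}$,
and let $U$ be uniform on them. Write a distribution on this set as
$p(j,\sigma)=w_j(1+\sigma\theta_j)/2$, so that pair $j$ has mass $w_j$ and its sign
has mean $\theta_j$. The \emph{mirror image} of $p$ is
$\bar p(j,\sigma)=p(j,-\sigma)$, and its \emph{bias} is
$\tv(p,\bar p)=\sum_jw_j|\theta_j|$.

For $t\in(0,1]$ and $a\in[0,1/2]$, a \emph{$(t,a)$-detector} is an algorithm that,
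given $r$ samples from $p$, accepts
\begin{itemize}\setlength{\itemsep}{0pt}
\item with probability at least $0.4$ if $p$ has bias $0$ and $\tv(p,U)\le a$;
\item with probability at most $0.2$ if $p$ has bias at least $(1-a)t$.
\end{itemize}
Necessarily $r\ge1$.

\begin{lemma}\label{lem:priv}
A $\xi$-private $(t,a)$-detector has
$r=\Omega\bigl(\frac{\sqrt m}{t\sqrt\xi}+\frac{m^{1/3}}{t^{4/3}\xi^{2/3}}
+\frac1{t\xi}\bigr)$.
\end{lemma}
\begin{proof}
Take all $w_j=1/m$, and let $f$ be the acceptance probability as a function of
the dataset. Changing $\theta$ from $0$ to any point of $\{\pm t\}^m$ lowers
$\E[f]$ by at least $0.2$. By~\eqref{eq:couple}, $\xi rt/2\ge0.2$, which gives the
last term.

For the others, change the coordinates of $\theta$ one at a time from $0$ to a
uniformly random value in $\{\pm t\}$. At step $j$, condition on the other
coordinates, on which samples fall in pair $j$, and on the values of the other
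samples. None of this depends on $\theta_j$. What remains are the signs
$\sigma_1,\dots,\sigma_N$ in pair $j$, where $N\sim\Bin(r,1/m)$. Let $G(y)=\E_y[f]$
be the expectation when these signs are independent with mean $y$.

We have $G'(y)=\sum_{\ell=1}^N\E_y[h_\ell]$, where
$h_\ell=(f|_{\sigma_\ell=1}-f|_{\sigma_\ell=-1})/2$ satisfies $|h_\ell|\le\xi/2$.
Differentiating the probabilities $\prod_{k\ne\ell}(1+y\sigma_k)/2$ gives, for
$|y|<1$,
\[
|G''(y)|=\Bigl|\sum_{\ell}\E_y\Bigl[h_\ell\sum_{k\ne\ell}
\frac{\sigma_k}{1+y\sigma_k}\Bigr]\Bigr|
\le\frac\xi2\sqrt{\frac{N^2(N-1)}{1-y^2}},
\]
because the inner summands are independent with mean $0$ and variance
$1/(1-y^2)$. Since $t-|y|\le t\sqrt{1-y^2}$, Taylor's formula yields
\[
\Bigl|\frac{G(t)+G(-t)}2-G(0)\Bigr|
=\frac12\Bigl|\int_{-t}^t(t-|y|)G''(y)\,dy\Bigr|
\le\frac{\xi t^2}2\sqrt{N^2(N-1)} .
\]
The expectation of $\sqrt{N^2(N-1)}$ is at most $\E[N(N-1)]\le(r/m)^2$. It is also
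at most $\sqrt{\E[N]\,\E[N(N-1)]}\le(r/m)^{3/2}$. Summing over the $m$ steps gives
$0.4\le\xi t^2\min(r^2/m,\ r^{3/2}/\sqrt m)$, and the first two terms follow.
\end{proof}

\begin{lemma}\label{lem:stat}
Every $(t,a)$-detector has
$r=\Omega\bigl(\frac{\sqrt m}{t^2}+\frac{m^{2/3}a^{1/3}}{t^{4/3}}\bigr)$.
\end{lemma}
\begin{proof}
Let $\lambda=100r/m$. We run the following experiment with $\beta=0$, and, if
$\lambda\le1$ and $a>0$, also with $\beta=a\lambda/100$. Declare each pair
\emph{heavy} independently with probability $\beta$. Set $\lambda_j=1$ for heavy
pairs and $\lambda_j=\lambda$ for the others, and take $w_j$ proportional to
$\lambda_j$. In the null case, $\theta=0$. In the alternative case, $\theta_j=0$
for heavy pairs, and the other $\theta_j$ are independent and uniform in
$\{\pm t\}$.

As $\sum_j\lambda_j\ge m\lambda$, the other pairs have $w_j\le1/m$, and the heavy
pairs have expected total mass at most $\beta/\lambda$. With probability at least
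$0.99$ this mass is at most $a$. Then $\tv(p,U)\le a$ in the null case, and the
bias is at least $(1-a)t$ in the alternative case.

For each pair $j$, draw a string of $\Poi(\lambda_j)$ independent signs with mean
$\theta_j$, and shuffle the resulting samples $(j,\sigma)$. Given $p$ and their
number, they are i.i.d.\ from $p$. Their number is Poisson with mean at least
$100r$, so it is below $r$ with probability at most $0.02$. Run the detector on
the first $r$, rejecting if there are too few. It accepts with probability at
least $0.37$ in the null case and at most $0.21$ in the alternative case. The $m$
strings are i.i.d., say with law $P_0$ in the first case and $P_1$ in the second.
By~\eqref{eq:chi},
\begin{equation}\label{eq:onepair}
\chi^2(P_1\|P_0)=\Omega(1/m).
\end{equation}

Let $\pi_\lambda$ be the mass function of $\Poi(\lambda)$. For a string $x$ of
length $N$,
\[
P_0(x)=\frac{(1-\beta)\pi_\lambda(N)+\beta\pi_1(N)}{2^N},\qquad
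P_1(x)-P_0(x)=\frac{(1-\beta)\pi_\lambda(N)}{2^N}\,g(x),
\]
where $g(x)=\frac12\prod_\ell(1+tx_\ell)+\frac12\prod_\ell(1-tx_\ell)-1$. The
average of $g^2$ over $\{\pm1\}^N$ is $c_N=\frac12(1+t^2)^N+\frac12(1-t^2)^N-1$,
and $\sum_Nc_Ny^N/N!=e^y(\cosh(yt^2)-1)$. Recall that $\cosh y-1\le y^2$ on $[0,1]$.

For $\beta=0$ we get $\chi^2(P_1\|P_0)=\cosh(\lambda t^2)-1$.
So~\eqref{eq:onepair} forces $\lambda t^2=\Omega(1/\sqrt m)$, which is the first
term. If $\lambda>1$, then $r=\Omega(m)$ as well, so
$r=r^{1/3}r^{2/3}=\Omega(m^{2/3}/t^{4/3})$ and we are done. If $\lambda\le1$ and
$a>0$, the choice $\beta=a\lambda/100$ gives
\[
\chi^2(P_1\|P_0)\le\sum_N\frac{\pi_\lambda(N)^2}{\beta\,\pi_1(N)}\,c_N
=\frac{e^{(1-\lambda)^2}}{\beta}\bigl(\cosh(\lambda^2t^2)-1\bigr)
\le\frac{100e\,\lambda^3t^4}{a},
\]
and~\eqref{eq:onepair} yields the second term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

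\begin{proof}
Suppose that the tester takes $s$ samples from each distribution. Given $2s$
samples from $p$, flip the signs of the last $s$ and run the tester on
$(p,\bar p)$ with advice $U$. This algorithm is $\xi$-private. Put
$t=\min(1,2\eps)$ and $a=\alpha(1-\eps)/2$, so that $a\le\alpha$ and $(1-a)t>\eps$.
If $p=\bar p$ and $\tv(p,U)\le a$, both $\reject$ and $\bot$ are wrong, so the
algorithm accepts with probability at least $0.6$. If the bias is at least
$(1-a)t$, then $\accept$ is wrong. The algorithm is therefore a $(t,a)$-detector
with $r=2s$. Apply Lemmas~\ref{lem:priv} and~\ref{lem:stat}.
\end{proof}

\section{Bounds for Private Augmented Identity Testing}\label{sec:id}

Here $q$ is known. Let $\eta=\tv(\hat p,q)$ and $\gamma=\eta-\alpha$, and set
\[
s^*=\begin{cases}\sid&\text{if }\gamma\le0,\\
\min\bigl(\sid,\ 1/\gamma^2+1/(\gamma\xi)\bigr)&\text{if }\gamma>0.\end{cases}
\]
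We follow the reductions of~\cite{AIRS24,ABCR25}. The two preceding sections
supply the testing results that those papers quote.

\subsection{Upper Bound}

\begin{theorem}\label{thm:idub}
For all $q$ and $\hat p$, there is a $(\xi,\eps,\alpha,0.1)$-private augmented
identity tester that takes $O(s^*)$ samples.
\end{theorem}
\begin{proof}
We use the cheaper of two testers, a choice that depends only on public
information. The first ignores $\hat p$. It generates its own samples from $q$,
runs Algorithm 1 with advice $q$ and accuracy $0$, and turns $\bot$ into $\reject$.
This advice is exact when $p=q$. By Theorem~\ref{thm:ub}, the tester is private,
errs with probability at most $0.1$, and takes $O(\sid)$ samples.

The second applies when $\gamma>0$. Let $S=\{i:\hat p_i<q_i\}$, so that
$q(S)-\hat p(S)=\eta$. Take $s=\lceil20/\gamma^2+20/(\gamma\xi)\rceil$ samples, and
add $\Lap(1/(s\xi))$ noise to the fraction that lies in $S$. This private estimate
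has variance at most $\gamma^2/40$, so it differs from $p(S)$ by less than
$\gamma/2$ with probability at least $0.9$. Return $\reject$ if it is below
$q(S)-\gamma/2$, and $\bot$ otherwise. This is correct because $p=q$ implies
$p(S)=q(S)$, while $\tv(p,\hat p)\le\alpha$ implies $p(S)\le q(S)-\gamma$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:idlb}
Let $n\ge2$, $\eps<1/2$, and $q=U$. If $0<\gamma<1/4$, assume that
$\chi^2(\hat p\|U)\le9\eta^2$. Then every $(\xi,\eps,\alpha,0.2)$-private augmented
identity tester for $q$ with advice $\hat p$ needs $\Omega(s^*)$ samples.
\end{theorem}
\begin{proof}
Let the tester take $s$ samples. When $p=U$, one of $\accept$ and $\bot$ has
probability at least $0.4$.

Suppose it is $\accept$, and let $t=\min(1,3\eps)$. Since $U$ is its own mirror
image, any $p$ of bias at least $t$ has $\tv(p,U)\ge t/2>\eps$. So the tester is a
$(t,0)$-detector, and Lemmas~\ref{lem:priv} and~\ref{lem:stat} give
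$s=\Omega(\sid)$.

Suppose it is $\bot$, which forces $\gamma>0$. The distribution
$p=U+(\gamma/\eta)(\hat p-U)$ is at distance $\alpha$ from $\hat p$, so on $p$ the
answer $\bot$ has probability at most $0.2$. As $\tv(p,U)=\gamma$,
inequality~\eqref{eq:couple} gives $s\ge0.2/(\gamma\xi)$. If $\gamma<1/4$, then
$\chi^2(p\|U)\le9\gamma^2$, and~\eqref{eq:chi} gives $s=\Omega(1/\gamma^2)$. If
$\gamma\ge1/4$, the same bound follows from $s\ge1$.
\end{proof}

\begin{remark}
The lower bound of~\cite{ABCR25} for $\eta>\alpha$ is proved for $q=U$ and
$\hat p(j,\sigma)=(1+2\eta\sigma)/(2m)$. This advice has
$\chi^2(\hat p\|U)=4\eta^2$, so Theorem~\ref{thm:idlb} covers it. For $n\ge4$, mixing
$U$ with the uniform distribution on $\lfloor m/2\rfloor$ of its elements gives
admissible advice for every $\eta\le3/4$. For larger $\eta$ and $\alpha<1/2$, we
have $\gamma>1/4$ and all advice is admissible.
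\end{remark}

\end{document}
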